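# A Short Proof That Convex Approximation Sets Can Be Constructed Adaptively

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex approximation set of a multiobjective optimization problem matches every feasible image, up to a given factor, by a convex combination of its own images. Helfrich, Ruzika, and Thielen showed that such a set can be computed adaptively. They run the dual variant of Benson's algorithm with an approximation algorithm for the weighted sum scalarization and round each weight vector before it is used. The long part of their proof concerns the rounding of weight vectors with very small components.

In this article, we give a short, self-contained proof of their theorem for the same algorithm, with the same parameters and guarantees. We fix two feasible images and consider the first step of the rounding after which their weighted sums compare as required. Only this one step has to be estimated. The argument needs no projections or convex decompositions of weight vectors, and it treats minimization and maximization together.

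**Keywords:** Multiobjective Optimization; Convex Approximation Sets; Weighted Sum Scalarization; Benson's Method

## 1 Introduction

When several objectives compete, the number of optimal trade-offs can be exponential in the size of the instance. One therefore looks for a small set of solutions that represents all trade-offs up to a factor. If convex combinations of images may serve as representatives, such a set is called a *convex approximation set*. It can be found by optimizing weighted sums of the objectives, which is often much easier than solving the multiobjective problem.

The question is then which weighted sums to optimize. Helfrich et al. (2024) let the solutions found so far propose the next weight vector, and they round this vector to a grid of polynomial size. Their main theorem bounds the approximation quality and the running time of this method. Its proof has to deal with the fact that both weights and objective values may be zero. A multiplicative grid covering all weight vectors would be infinite, so small weights must be raised, possibly in several steps. This must not spoil the guarantee even when the optimal weighted sum is tiny or zero.

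In this article, we show that these steps need not be analyzed together. For any fixed pair of solutions, one of them decides the matter.

### 1.1 Related Literature

Multiplicative grids became a standard tool in multiobjective approximation through Papadimitriou and Yannakakis (2000). Convex approximation sets and their connection to weighted sums are due to Diakonikolas and Yannakakis (2008); see also Diakonikolas (2011). Adaptive methods for two objectives or one parameter are analyzed by Daskalakis et al. (2016) and Bazgan et al. (2022).

The closest works to ours are Helfrich et al. (2022, 2024). The first introduces the lifting of small weights and obtains a non-adaptive algorithm that allows objective values of zero. The second combines this lifting with the dual variant (Ehrgott et al., 2012; Bökler and Mutzel, 2015) of the algorithm of Benson (1998). To justify the rounding, it writes the original weight vector as a convex combination of the lifted vector and several of its coordinate projections. This representation is maintained by an induction over four simultaneous statements.

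Nemesch et al. (2025) avoid rounding by using a different algorithm, and Nemesch et al. (2026) develop this approach for more general parametric problems. These algorithms have simple correctness proofs, but they solve a weighted sum problem at every new facet or vertex that they inspect. Accordingly, Lemma 5 of Nemesch et al. (2025) allows $\mathcal O(|S|^{\lfloor d/2\rfloor+1})$ such problems for $d$ objectives and output $S$. This does not yield the theorem considered here, in which the number of weighted sum problems is linear in the size of the grid.

### 1.2 Our Contribution

We reprove Theorem 4.6 of Helfrich et al. (2024) for their Algorithm 3. (Numbers of cited statements refer to the arXiv versions.) The theorem says that, given an $\alpha$-approximation algorithm $\mathtt{ALG}_\alpha$ for weighted sums, the algorithm returns a $((1+\varepsilon)\alpha)$-convex approximation set in time

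$$\mathcal O\left(T_{\mathrm{LB/UB}}+|\Lambda^{\mathrm{Grid}}|^{\lfloor d/2\rfloor+2}+|\Lambda^{\mathrm{Grid}}|\cdot T_{\mathtt{ALG}_\alpha}\right). \tag{1}$$

The notation is defined in Sections 2 and 3.

The new step is the choice of a single lift in Lemma 3.4. Together with the size estimate in Lemma 3.3, it replaces the convex decomposition argument of the original proof, that is, its Lemmas 3.5–3.7, Observation 3.8, Proposition 3.9, and both appendices.

The other ingredients are known, and we include their proofs. The estimate for the chosen lift adapts Lemma 2.3 of Helfrich et al. (2022). The grid estimates and the count of iterations follow Helfrich et al. (2024). Lemma 3.1 is a standard duality argument that takes the place of their Propositions 2.9 and 4.1. Judging a rounded weight vector by the pairwise comparisons it preserves is an idea familiar from Frank and Tardos (1987), although we use none of their results.

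Section 2 fixes the setting and states the two classical theorems that we use. Section 3 treats the polyhedron, the grid, and the rounding. Section 4 states the algorithm and proves the theorem.

## 2 Preliminaries

An instance $(X,f)$ consists of a nonempty set $X$ of feasible solutions and objectives $f=(f_1,\dots,f_d)$, which are either all minimized or all maximized. We write $\leqq$ for the componentwise order. A *weight vector* is a nonzero vector $\lambda\geqq0$ in $\mathbb R^d$. Its *normalization* is $\lambda/\|\lambda\|_1$, and $\Lambda$ denotes the set of normalized weight vectors.

**Assumption 2.1.** The number $d$ is constant, and all objective values are rationals of polynomial encoding length. Rationals $0<\mathrm{LB}\le\mathrm{UB}$ with $f_i(x)\in\{0\}\cup[\mathrm{LB},\mathrm{UB}]$ for all $i$ and $x$ can be computed in polynomial time $T_{\mathrm{LB/UB}}$.

For $d=1$, the set $\Lambda$ is a single point and one weighted sum problem suffices. We therefore let $d\ge2$.

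**Definition 2.2.** Let $\gamma\ge1$. A set $S\subseteq X$ is a *$\gamma$-convex approximation set* if, for every $x'\in X$, some $p\in\operatorname{conv}f(S)$ satisfies $p\leqq\gamma f(x')$ (minimization) or $\gamma p\geqq f(x')$ (maximization).

**Definition 2.3.** A solution $x$ is a *$\gamma$-approximation for* a weight vector $\lambda$ if, for every $x'\in X$,

$$\lambda^\top y\le\gamma\,\lambda^\top y', \tag{2}$$

where $(y,y')=(f(x),f(x'))$ for minimization and $(y,y')=(f(x'),f(x))$ for maximization.

Inequality (2) is unaffected by normalizing $\lambda$.

**Assumption 2.4.** For some $\alpha\ge1$, an algorithm $\mathtt{ALG}_\alpha$ computes an $\alpha$-approximation for any given weight vector, together with its image, in time $T_{\mathtt{ALG}_\alpha}$.

As in (1), arithmetic operations and comparisons have unit cost. Encoding lengths are addressed in Corollary 4.2.

**Theorem 2.5** (Minimax theorem; von Neumann, 1928). *Every finite nonempty set $P\subseteq\mathbb R^d$ satisfies*

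$$\max_{\lambda\in\Lambda}\ \min_{p\in P}\ \lambda^\top p=\min_{p\in\operatorname{conv}P}\ \max_{1\le i\le d}\ p_i .$$

**Theorem 2.6** (Seidel, 1995; Chazelle, 1993). *For constant $d$, a polyhedron in $\mathbb R^d$ given by $m$ inequalities has $\mathcal O(m^{\lfloor d/2\rfloor})$ extreme points. They can be listed in time $\mathcal O(m\log m+m^{\lfloor d/2\rfloor})$.*

As in the original proof, Theorem 2.6 enters only the running time.

## 3 Foundations

Fix $0<\varepsilon<1$. We keep the parameters of Helfrich et al. (2024):

$$\varepsilon':=\sqrt{1+\varepsilon}-1,\qquad \beta:=(1+\varepsilon')\alpha,\qquad c:=\frac{\varepsilon'\cdot\mathrm{LB}}{\beta\cdot\mathrm{UB}},\qquad \mathrm{lb}:=\frac{c^{d-1}}{d!}. \tag{3}$$

They satisfy $\varepsilon/3\le\varepsilon'<1$, $0<c<1$, and $\mathrm{lb}\le1/d$.

### 3.1 The Polyhedron of the Dual Benson Algorithm

Let $\sigma:=1$ for minimization and $\sigma:=-1$ for maximization. For a finite nonempty set $S\subseteq X$, define

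$$D(S):=\{(\lambda,z)\in\Lambda\times\mathbb R:\ \sigma z\le\sigma\lambda^\top f(x)\text{ for all }x\in S\}.$$

Only the weight vectors at the extreme points of this polyhedron need to be checked.

**Lemma 3.1.** *If $S$ contains a $\gamma$-approximation for $\lambda$ for every extreme point $(\lambda,z)$ of $D(S)$, then $S$ is a $\gamma$-convex approximation set.*

*Proof.* Fix $x'\in X$ and put $b:=\gamma^{\sigma}f(x')$. If $(\lambda,z)$ is an extreme point and $x\in S$ is a $\gamma$-approximation for $\lambda$, then

$$\sigma(z-\lambda^\top b)\le\sigma\lambda^\top(f(x)-b)\le0 .$$

The maximum of the linear function $\sigma(z-\lambda^\top b)$ over $D(S)$ equals

$$\max_{\lambda\in\Lambda}\ \min_{x\in S}\ \sigma\lambda^\top(f(x)-b).$$

This maximum is finite and $D(S)$ contains no line. It is therefore attained at an extreme point, so it is at most $0$. By Theorem 2.5, some $p\in\operatorname{conv}f(S)$ satisfies $\sigma(p-b)\leqq0$, as Definition 2.2 requires. ∎

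### 3.2 Multiplicative Grid

For $0<r\le1$, consider the vectors in $[r,1]^d$ whose components are integer powers of $1+\varepsilon'$. Let $\Gamma(r)$ be the set of their normalizations. The grid in (1) is

$$\Lambda^{\mathrm{Grid}}:=\Gamma(\mathrm{lb}).$$

(Helfrich et al. (2024) bound the exponents from above by $\log_{1+\varepsilon'}(1-(d-1)\mathrm{lb})+1$. This number lies in $[0,1)$ because $0<(d-1)\mathrm{lb}\le c\le\varepsilon'/(1+\varepsilon')$, so the two definitions agree.)

**Lemma 3.2.** *We have $|\Gamma(\mathrm{lb}^2)|\le d\,2^{d-1}|\Lambda^{\mathrm{Grid}}|$ and*

$$|\Lambda^{\mathrm{Grid}}|\in\mathcal O\left(\Big(\frac1\varepsilon\log\frac{2\alpha\cdot\mathrm{UB}}{\varepsilon\cdot\mathrm{LB}}\Big)^{d-1}\right).$$

*Proof.* The interval $[r,1]$ contains $n(r):=\lfloor\log_{1+\varepsilon'}(1/r)\rfloor+1$ powers of $1+\varepsilon'$. Distinct vectors with first component $1$ have distinct normalizations, and every vector can be scaled so that its largest component is $1$. Hence

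$$n(r)^{d-1}\le|\Gamma(r)|\le d\cdot n(r)^{d-1}.$$

The first claim follows from $n(r^2)\le2n(r)$. The second follows from (3) and $\ln(1+\varepsilon')\ge\varepsilon/6$. ∎

### 3.3 The Rounding Scheme

Algorithm 1 is the composition of the procedures `BoundaryRounding` and `GridRounding` of Helfrich et al. (2024).

> **Algorithm 1:** $\mathtt{Round}(\lambda)$ for $\lambda\in\Lambda$.
>
> 1. Renumber the objectives so that $\lambda_1\le\dots\le\lambda_d$, and set $\mu\leftarrow\lambda$.
> 2. For $k=1,\dots,d-1$, let $a\leftarrow\mu_1+\dots+\mu_k$. If $a<c\mu_{k+1}$, perform a *lift at $k$*:
>    - if $a>0$, multiply $\mu_1,\dots,\mu_k$ by $c\mu_{k+1}/a$;
>    - if $a=0$, set each of $\mu_1,\dots,\mu_k$ to $c\mu_{k+1}/(k+1)$.
> 3. Set $\delta\leftarrow\varepsilon'$ if a lift was performed, and $\delta\leftarrow\varepsilon$ otherwise.
> 4. Obtain $w$ by rounding each component of $\mu/\|\mu\|_1$ up to an integer power of $1+\delta$.
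> 5. Return $w/\|w\|_1$ in the original numbering.

The proofs in this subsection use the numbering of Step 1. We first show that Step 4 is well defined and has few possible outcomes.

**Lemma 3.3.** *For every $\lambda\in\Lambda$, we have $\mathtt{Round}(\lambda)\in\Gamma(\mathrm{lb}^2)$.*

*Proof.* A lift at $k$ keeps $\mu$ sorted, since it preserves the order of the first $k$ components and their new sum is at most $c\mu_{k+1}$. Directly after iteration $k$, we have

$$\mu_k\ge\frac{c}{k+1}\,\mu_{k+1}. \tag{4}$$

Indeed, either a lift with $a=0$ has made (4) an equality, or $k\mu_k\ge\mu_1+\dots+\mu_k\ge c\mu_{k+1}$. A later lift multiplies $\mu_k$ and $\mu_{k+1}$ by the same factor or makes them equal, so (4) persists.

After Step 2, we thus have $\mu_1\ge\mathrm{lb}\cdot\mu_d$, where $\mu_d=\lambda_d>0$. Since $\mu_d\ge\|\mu\|_1/d\ge\mathrm{lb}\cdot\|\mu\|_1$, all components of $\mu/\|\mu\|_1$ lie in $[\mathrm{lb}^2,1]$. Step 4 turns them into powers of $1+\varepsilon'$ in the same interval, because $1+\varepsilon=(1+\varepsilon')^2$. ∎

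The next lemma is the core of the proof.

**Lemma 3.4.** *Let $\mu$ be the vector after Step 2, and let $y,y'\in f(X)$. Then*

$$\mu^\top y\le\beta\,\mu^\top y'\quad\Longrightarrow\quad\lambda^\top y\le(\beta+\varepsilon')\,\lambda^\top y'.$$

*Proof.* The lifts produce a sequence of vectors leading from $\lambda$ to $\mu$. Let $\nu$ be the **first** vector in this sequence with

$$\nu^\top y\le\beta\,\nu^\top y'. \tag{5}$$

If $\nu=\lambda$, we are done. Otherwise, $\nu$ results from a lift at some $k$. No lift decreases a component, and no component beyond $k$ has been changed so far. Hence

$$\lambda\leqq\nu,\qquad \nu_1+\dots+\nu_k\le c\lambda_{k+1},\qquad \nu_i=\lambda_i\ge\lambda_{k+1}>0\quad\text{for }i>k.$$

Put $t:=\lambda_{k+1}\cdot\mathrm{LB}>0$. Since $\beta c\cdot\mathrm{UB}=\varepsilon'\cdot\mathrm{LB}$, we obtain

$$\lambda^\top y\ \le\ \nu^\top y\ \le\ \beta\,\nu^\top y'\ \le\ \varepsilon't+\beta\sum_{i>k}\lambda_iy'_i. \tag{6}$$

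If $y'_i>0$ for some $i>k$, then $t\le\lambda^\top y'$, and (6) proves the claim.

Otherwise, (6) gives $\lambda^\top y<t$, which forces $y_i=0$ for all $i>k$ as well. Then (5) involves only $\nu_1,\dots,\nu_k$. Before the lift, these components were $\theta\nu_1,\dots,\theta\nu_k$ with $\theta=a/(c\lambda_{k+1})\ge0$. So the preceding vector already satisfied (5), contrary to the choice of $\nu$. ∎

**Proposition 3.5.** *Every $\alpha$-approximation for $\mathtt{Round}(\lambda)$ is a $((1+\varepsilon)\alpha)$-approximation for $\lambda$.*

*Proof.* Let $y,y'\in f(X)$ satisfy $w^\top y\le\alpha\,w^\top y'$. By Definition 2.3, it suffices to show $\lambda^\top y\le(1+\varepsilon)\alpha\,\lambda^\top y'$. Step 4 ensures $\mu/\|\mu\|_1\leqq w\leqq(1+\delta)\mu/\|\mu\|_1$, so

$$\mu^\top y\le(1+\delta)\alpha\,\mu^\top y'.$$

If no lift was performed, then $\mu=\lambda$ and $\delta=\varepsilon$, and we are done. Otherwise, $(1+\delta)\alpha=\beta$, and Lemma 3.4 yields the factor $\beta+\varepsilon'\le(1+\varepsilon')\beta=(1+\varepsilon)\alpha$. ∎

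**Remark 3.6.** In the case $a=0$, Algorithm 1 follows the pseudocode of Helfrich et al. (2024) and divides by $k+1$. The formula in their Lemma 3.7 divides by $k$ instead. The proofs above hold for either choice.

## 4 Analysis of the Approximate Dual Benson Algorithm

Algorithm 2 restates Algorithm 3 of Helfrich et al. (2024). It stores the solutions found in $S$, the weight vectors already used in $R$, and the extreme points still to be inspected in $M$.

> **Algorithm 2:** The input is an instance $(X,f)$, a number $0<\varepsilon<1$, and $\mathtt{ALG}_\alpha$.
>
> 1. Compute $\mathrm{LB}$, $\mathrm{UB}$, and the parameters (3).
> 2. For $\lambda=(\frac1d,\dots,\frac1d)$, set $R\leftarrow\{\lambda\}$ and $S\leftarrow\{\mathtt{ALG}_\alpha(\lambda)\}$. Let $M$ be the set of extreme points of $D(S)$.
> 3. While $M\ne\emptyset$:
>    - Remove any point $(\lambda,z)$ from $M$ and set $\lambda'\leftarrow\mathtt{Round}(\lambda)$.
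>    - If $\lambda'\notin R$, add $\lambda'$ to $R$, add $\mathtt{ALG}_\alpha(\lambda')$ to $S$, and reset $M$ to the set of extreme points of $D(S)$.
> 4. Return $S$.

**Theorem 4.1** (Helfrich et al., 2024). *For minimization and for maximization, Algorithm 2 stops within the time bound (1), and its output is a $((1+\varepsilon)\alpha)$-convex approximation set.*

*Proof.* Write $G:=|\Lambda^{\mathrm{Grid}}|$.

*Running time.* By Lemma 3.3, $\mathtt{ALG}_\alpha$ is called only for vectors in $\Gamma(\mathrm{lb}^2)$, a set that also contains the initial vector. No vector is used twice. By Lemma 3.2, there are $\mathcal O(G)$ calls, and $|S|\le|R|\in\mathcal O(G)$ throughout.

After eliminating $\lambda_d$, the set $D(S)$ is a polyhedron in $\mathbb R^d$ given by $|S|+d$ inequalities. By Theorem 2.6, each call is followed by an enumeration taking time $\mathcal O(G\log G+G^{\lfloor d/2\rfloor})$, and then by $\mathcal O(G^{\lfloor d/2\rfloor})$ iterations until the next call or the end.

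We tabulate the $\mathcal O(G)$ powers of $1+\varepsilon'$ in $[\mathrm{lb}^2,1]$ once and keep $R$ in a balanced search tree. Rounding by binary search, and searching or updating $R$, then take time $\mathcal O(\log G)$ per iteration. The total is

$$\mathcal O\left(T_{\mathrm{LB/UB}}+G^{\lfloor d/2\rfloor+1}\log G+G\cdot T_{\mathtt{ALG}_\alpha}\right),$$

which is within (1).

*Correctness.* After the last call to $\mathtt{ALG}_\alpha$, the sets $S$ and $R$ are final, and $M$ consists of all extreme points of $D(S)$. Each such point $(\lambda,z)$ is then removed without causing another call, so $\mathtt{Round}(\lambda)\in R$. Thus $S$ contains an $\alpha$-approximation for $\mathtt{Round}(\lambda)$. By Proposition 3.5, this solution is a $((1+\varepsilon)\alpha)$-approximation for $\lambda$. Lemma 3.1 completes the proof. ∎

The consequence for approximation schemes follows as well.

**Corollary 4.2.** *Suppose that the weighted sum scalarization has a PTAS. Then, for each fixed rational $0<\eta<1$, a $(1+\eta)$-convex approximation set can be computed in polynomial time. Given an FPTAS or an exact polynomial-time algorithm, the time is also polynomial in $1/\eta$. Both statements hold for bit complexity.*

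*Proof.* Choose $\alpha=1+\eta/7$ and $\varepsilon=(1+\eta/7)^2-1$. Then $(1+\varepsilon)\alpha=(1+\eta/7)^3\le1+\eta$, and $\varepsilon'=\eta/7$ is rational. By Theorem 4.1 and Lemma 3.2, the numbers of calls and of arithmetic operations are polynomial in the instance size and $1/\eta$.

Each extreme point of $D(S)$ solves a nonsingular linear system of order $d+1$ whose entries are $0$, $\pm1$, or objective values. By Cramer's rule, its encoding length is polynomial. Every number in Algorithm 1 arises by constantly many arithmetic operations from such a point, the parameters (3), and powers of $1+\varepsilon'$ with polynomially bounded exponents. These numbers, including all inputs to $\mathtt{ALG}_\alpha$, therefore have polynomial encoding length too. ∎

## 5 Conclusion

An approximation guarantee for a weighted sum is a family of inequalities, each involving two images. Fixing the two images first lets us choose the lift to be analyzed according to them, so the errors of different lifts never have to be combined. The rest of the theorem of Helfrich et al. (2024) follows from counting and linear programming duality.

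Lemma 3.3 and Proposition 3.5 do not depend on how the weight vectors are selected. With Lemmas 3.1 and 3.2, they also show that calling $\mathtt{ALG}_\alpha$ on all of $\Gamma(\mathrm{lb}^2)$ gives a $((1+\varepsilon)\alpha)$-convex approximation set. This recovers the non-adaptive guarantee of Helfrich et al. (2022) in the multiobjective setting. We do not know whether the grid-free algorithms of Nemesch et al. (2025, 2026) can be implemented with $\mathcal O(|\Lambda^{\mathrm{Grid}}|)$ calls.
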